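# On the Price of Convexity in Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy least squares regression has two known advantages over Lasso. It returns the unbiased least squares fit on the true features, and it detects coefficients of the order of the noise level. We determine when a convex criterion can do the same. We consider squared loss plus any penalty that treats the features symmetrically, where the sum must be convex but the penalty need not be. For normalized Gaussian designs with $d$ features and $s$-sparse targets, the required sample size is of order $s\ln^2 d$. This is one logarithm more than nonconvex methods need.

Above this threshold, an explicit penalty gives a criterion that is strongly convex on all of $\mathbb R^d$, even though there are far more features than observations. Its minimizer is the least squares fit on the true features, with no irrepresentable condition. Below the threshold, no criterion in the class is selection consistent at a constant times the noise level. Moreover, every nonzero penalty then leaves a bias, even for noise-free data with arbitrarily large coefficients.

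## 1. Introduction

Consider the linear model
$$\mathbf y=X\bar\beta+\mathbf z, \tag{1}$$
with design matrix $X=[\mathbf x_1,\dots,\mathbf x_d]\in\mathbb R^{n\times d}$, noise $\mathbf z\in\mathbb R^n$, and a target $\bar\beta$ with at most $s$ nonzero entries. We wish to recover $\bar F=\mathrm{supp}(\bar\beta)=\{j:\bar\beta_j\ne0\}$ as the support of a minimizer $\hat\beta$ of
$$Q(\beta)=\frac1{2n}\|X\beta-\mathbf y\|_2^2+R(\beta). \tag{2}$$
The question of this paper is what is lost by requiring $Q$ to be convex.

Write $G=X^TX/n$. A *symmetric penalty* is a function $R:\mathbb R^d\to[0,\infty)$ with $R(0)=0$ that is invariant under permutations and sign changes of the coordinates. It does not depend on $\mathbf y$. We call it *convex for $X$* if $\frac12\beta^TG\beta+R(\beta)$ is convex, or equivalently if $Q$ is convex for every $\mathbf y$.

For $F\subset\{1,\dots,d\}$, let $\mathbf 1_F$ be its indicator vector and $X_F$ the corresponding submatrix. Let $\hat\beta_X(F,\mathbf y)$ be the least squares solution among vectors supported in $F$. Two quantities describe the design:
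$$\mu_X(F)=\max_{j\notin F}\|(X_F^TX_F)^{-1}X_F^T\mathbf x_j\|_1,\qquad
\rho_X(m)=\min\{\beta^TG\beta:\ \|\beta\|_2=1,\ |\mathrm{supp}(\beta)|\le m\}.$$
The inequality $\mu_X(\bar F)<1$ is the target independent irrepresentable condition. A lower bound on $\rho_X(m)$ is a sparse eigenvalue condition.

## 2. Related work

Our starting point is T. Zhang (2009), which builds on Tropp (2004). It shows that forward greedy selection needs the same target independent irrepresentable condition as Lasso (Zhao and Yu, 2006; Wainwright, 2009). Under that condition, the greedy algorithm outputs $\hat\beta_X(\bar F,\mathbf y)$ once the nonzero coefficients exceed a constant times the noise level $\sigma\sqrt{\ln d/n}$. Lasso is biased, and may need coefficients larger by a factor $\sqrt s$. This comparison leaves open whether the defects belong to the $L_1$ norm or to convexity.

The standard remedies give up the single convex criterion. They include concave penalties (Fan and Li, 2001; C.-H. Zhang, 2010; Feng and Zhang, 2019), forward-backward selection (T. Zhang, 2011) and multi-stage relaxation (T. Zhang, 2013). Methods of each type are known to succeed under eigenvalue conditions on sets of size $O(s)$, hence with $n=O(s\ln d)$ on Gaussian designs. Some nonconvex criteria also have a unique local minimizer. Loh and Wainwright (2017) prove this under an $L_1$ side constraint, which limits the size of the target. Carlsson et al. (2020) prove it when the sparsity is known and the coefficients are large relative to $\|\mathbf z\|_2/\sqrt n$.

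The idea of using a nonconvex penalty inside a convex criterion goes back to Blake and Zisserman (1987). Selesnick and Bayram (2016) observe that separable penalties cannot achieve this when $G$ is singular, and Selesnick (2017) constructs a nonseparable penalty from the matrix $X$. On the negative side, Bellec (2018) and Celentano and Montanari (2022) bound the accuracy attainable when the penalty itself is convex.

This paper gives matching upper and lower bounds for the class of all symmetric penalties that are convex for $X$. We know of no earlier bound of either kind for this class with $d\gg n$.

Several ingredients are borrowed. Without its logarithmic term, our scalar function $q$ is the minimax concave penalty of C.-H. Zhang (2010). Maximizing that penalty over its scale gives half the difference between the squared $k$-support norm (Argyriou et al., 2012) and the squared Euclidean norm, the penalty studied by Carlsson et al. (2020). The logarithmic term uses the classical strong convexity of entropy in the $L_1$ norm. Lemma 9 is Maurey's sampling argument, in the form given by Oliveira (2016). The lower bound uses convexity along a cone of directions, a notion familiar from the calculus of variations (Kirchheim and Kristensen, 2016).

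## 3. Feature Selection using a Convex Criterion

Fix an integer $1\le s\le d$ and parameters $\alpha\in(0,1/2]$, $\gamma>0$ and $\tau>0$. Put $L=\ln(1+d/s)$. Define $q$ on $[0,\infty)$ by $q(0)=0$ and
$$q'(x)=\begin{cases}1-\alpha-x+\dfrac{\alpha}{L}\ln\Big(1+\dfrac{xd}{s}\Big),&0\le x\le1,\\[1mm] 0,&x\ge1.\end{cases}$$
Our penalty is
$$R(\beta)=\gamma\max_{t\ge\tau}f_t(\beta),\qquad f_t(\beta)=t^2\sum_{j=1}^d q(|\beta_j|/t)-\frac s2\,(t^2-\tau^2). \tag{3}$$

On $s$-sparse vectors the maximum is attained at $t=\tau$, so coefficients larger than $\tau$ are not shrunk. On denser vectors the scale $t$ grows. The logarithmic term then supplies curvature in the spread-out directions where the loss has none.

Figure 1 gives a proximal gradient method for (2) with this penalty. It uses the function $\psi(x)=2q(x)-xq'(x)$.

> **Input:** $X$, $\mathbf y$, a number $\phi\ge\lambda_{\max}(G)$, and any $\beta^{(0)}$
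>
> **for** $i=1,2,\dots$
> 1. Let $\mathbf v=\beta^{(i-1)}-X^T(X\beta^{(i-1)}-\mathbf y)/(n\phi)$.
> 2. For $t\ge\tau$, define $b_j(t)=\arg\min_b\,[\frac\phi2(b-v_j)^2+\gamma t^2q(|b|/t)]$.
> 3. If $\sum_j\psi(|b_j(\tau)|/\tau)\le s$, let $t=\tau$. Otherwise solve $\sum_j\psi(|b_j(t)|/t)=s$ by bisection on $[\tau,\|\mathbf v\|_1/s]$.
> 4. Let $\beta^{(i)}=[b_1(t),\dots,b_d(t)]$.
>
> **end**

Figure 1: Minimization of (2) with the penalty (3)

The results of this section concern a fixed design satisfying the following conditions.

**Assumption 1**

- *Each column satisfies $\|\mathbf x_j\|_2^2=n$.*
- *Model (1) holds with $|\bar F|\le s$.*
- *There are $\rho>0$ and an integer $m\ge1+6sL/(\alpha\rho)$ such that $\rho_X(m)\ge\rho$.*
- *The entries $z_i$ are independent, and $\mathbf Ee^{uz_i}\le e^{\sigma^2u^2/2}$ for all $u\in\mathbb R$.*

**Theorem 1** *Let Assumption 1 hold and let $\eta\in(0,1/2)$. Use the penalty (3) with*
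$$\gamma=(1-\alpha)\rho,\qquad \tau\ge\frac{\sigma}{(1-\alpha)^2\rho}\sqrt{\frac{2\ln(2d/\eta)}n}, \tag{4}$$
*and put $\zeta=\sigma\sqrt{2\ln(2s/\eta)/(n\rho)}$. Then $Q$ is strongly convex on $\mathbb R^d$. If $\min_{j\in\bar F}|\bar\beta_j|\ge\tau+\zeta$, then with probability at least $1-2\eta$,*
$$\hat\beta=\hat\beta_X(\bar F,\mathbf y),\qquad \mathrm{supp}(\hat\beta)=\bar F,\qquad \|\hat\beta-\bar\beta\|_\infty\le\zeta .$$

This is the case $k(\tau)=0$ of the next theorem, which allows small coefficients and is proved in Appendix B.

**Theorem 2** *Let Assumption 1 and (4) hold. For every $\mathbf y$, the function $Q(\beta)-\frac{\alpha\rho}2\|\beta\|_2^2$ is convex, and the iterates of Figure 1 satisfy*
$$Q(\beta^{(i)})-Q(\hat\beta)\le(1+\alpha\rho/\phi)^{-i}\,[Q(\beta^{(0)})-Q(\hat\beta)].$$
*Let $k(\tau)=|\{j\in\bar F:|\bar\beta_j|<\tau+\zeta\}|$ and $c_\alpha=(1-\alpha)/\alpha$. With probability at least $1-2\eta$:*

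- $\|\hat\beta-\hat\beta_X(\bar F,\mathbf y)\|_2\le c_\alpha\tau\sqrt{k(\tau)}$;
- $|\bar F\setminus\mathrm{supp}(\hat\beta)|\le(1+c_\alpha^2)\,k(\tau)$;
- $\|\hat\beta_X(\bar F,\mathbf y)-\bar\beta\|_\infty\le\zeta$.

To compare with the greedy algorithm, take $\alpha=1/2$ and equality in (4). Theorem 1 then applies as soon as
$$\min_{j\in\bar F}|\bar\beta_j|\ge5\sigma\rho^{-1}\sqrt{2\ln(2d/\eta)/n}.$$
Theorem 1 of T. Zhang (2009) has the same form, with $3/(1-\mu_X(\bar F))$ in place of $5$. Neither $\mu_X(\bar F)$ nor the factor $\sqrt s$ of Lasso appears in our condition. When some coefficients are small, at most $2k(\tau)$ features are missed, again as for the greedy algorithm. No bound on the size of $\bar\beta$ is needed, and $s$ need only be an upper bound on its sparsity.

The two sets of assumptions are not nested. The greedy result uses only the smallest eigenvalue on $\bar F$, and its irrepresentable condition excludes false selections even when $k(\tau)>0$. We use eigenvalues on all sets of size about $s\ln(1+d/s)$. Section 4 shows that this logarithm cannot be removed.

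The penalty (3) is neither convex nor separable. Both features are needed, because the usual necessity argument for Lasso extends as follows.

**Proposition 3** *Let $R$ be a symmetric penalty that is convex for $X$. Suppose that $R$ is itself convex, or that $d>n$ and $R$ is separable. Let $\rho_X(|\bar F|+1)>0$, $\mu_X(\bar F)\ge1$, and $\mathbf z\sim N(0,\sigma^2I)$ with $\sigma>0$. Then there is a sign pattern on $\bar F$ such that, for every target with these signs, the probability that some minimizer of $Q$ has the sign vector of $\bar\beta$ is at most $1/2$.*

**Proof** Suppose first that $R(\beta)=\sum_j\varphi(\beta_j)$, and take $\mathbf h\ne0$ with $X\mathbf h=0$. Then $R$ is convex on every line with direction $\mathbf h$. This remains true when $\varphi$ is replaced by a mollification $\varphi_\epsilon$. The second derivative in direction $\mathbf h$ at $[x,\dots,x]$ is $\varphi_\epsilon''(x)\|\mathbf h\|_2^2$. Hence $\varphi$ is convex, and so $R$ is convex in both cases.

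Choose $j\notin\bar F$ with $\mathbf x_j=X_{\bar F}\mathbf a+\mathbf x_j^\perp$ and $\|\mathbf a\|_1\ge1$, where $\mathbf x_j^\perp\ne0$ is orthogonal to the columns of $X_{\bar F}$. Choose signs with $\epsilon_ia_i=|a_i|$, and suppose a minimizer $\hat\beta$ has support $\bar F$ and these signs. Then $\mathbf g=X^T(\mathbf y-X\hat\beta)/n$ is a subgradient of $R$ at $\hat\beta$.

Moving the entry $\hat\beta_i$ to position $j$, with either sign, does not change $R$. Therefore $\epsilon_ig_i\ge|g_j|$ for all $i\in\bar F$, and
$$g_j=\mathbf a^T\mathbf g_{\bar F}+\mathbf z^T\mathbf x_j^\perp/n\ge|g_j|+\mathbf z^T\mathbf x_j^\perp/n .$$
This forces $\mathbf z^T\mathbf x_j^\perp\le0$, an event of probability $1/2$. ■

## 4. Feature Selection Consistency

We now identify the sample size at which convex criteria begin to succeed. As in T. Zhang (2009), consistency is target independent: the design is given first, and the method must work for every sparse target.

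**Definition 4** *A Gaussian design sequence consists of integers $d=d_n$, $s=s_n$ and matrices $X=X^{(n)}$ whose columns are independent standard Gaussian vectors rescaled to length $\sqrt n$. We require $\ln d=o(n)$ and $1\le s\le n\le d^{1-\theta}$ for a fixed $\theta\in(0,1)$. The noise is $N(0,\sigma^2I)$ with $\sigma>0$, independent of $X$.*

The next two theorems show that a sample size of order $s\ln^2d$ is sufficient and necessary.

**Theorem 5** *For every $\epsilon>0$ there is a constant $C$ with the following property. Consider a Gaussian design sequence with $n\ge Cs\ln^2d$. There is a penalty of the form (3), chosen without looking at $X$, such that with probability tending to one $X$ satisfies both statements below.*

1. *The criterion $Q$ is strongly convex.*
2. *For every target with $|\bar F|\le s$ and*
$$\min_{j\in\bar F}|\bar\beta_j|\ge(1+\epsilon)\,\sigma\,\frac{\sqrt{2\ln d}+\sqrt{2\ln s}}{\sqrt n},$$
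*we have $\hat\beta=\hat\beta_X(\bar F,\mathbf y)$ and $\mathrm{supp}(\hat\beta)=\bar F$ with probability at least $1-2/\ln d$ over the noise. For noise-free data, $\hat\beta=\bar\beta$.*

**Proof** We use the restricted isometry property of Gaussian matrices (Baraniuk et al., 2008). For each $\alpha>0$ there is $c(\alpha)>0$ such that, with probability tending to one,
$$\big|\beta^TG\beta-\|\beta\|_2^2\big|\le\alpha\|\beta\|_2^2\quad\text{whenever }|\mathrm{supp}(\beta)|\le c(\alpha)\,n/\ln d. \tag{5}$$
Rescaling the columns does not affect this, since all scale factors are uniformly $1+o(1)$.

Choose $\alpha\le1/2$ with $(1-\alpha)^{-3}<1+\epsilon$. Take $\rho=1-\alpha$, $\eta=1/\ln d$, and equality in (4). If $C$ is large, (5) gives Assumption 1. For large $n$, the stated bound on the coefficients exceeds $\tau+\zeta$, so Theorem 1 applies. The noise-free claim is Theorem 1 with $\sigma=0$ and the same $\tau$. ■

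Up to the factor $1+\epsilon$, this condition on the coefficients is the optimal one for orthogonal designs (Butucea et al., 2018).

**Theorem 6** *Consider a Gaussian design sequence with $n=o(s\ln^2d)$, and fix $K>0$. There is $p_0>0$, depending only on $K$ and $\theta$, such that with probability tending to one the following statements hold for every symmetric penalty $R$ that is convex for $X$.*

1. *Suppose $R$ is not identically zero. For every $F$ with $|F|=s$ there are $c>0$ and arbitrarily large $a$ such that, for $\bar\beta=a\mathbf 1_F$ and the noise-free data $\mathbf y=X\bar\beta$, every minimizer of $Q$ satisfies $\|\hat\beta-\bar\beta\|_2\ge c$.*
2. *Suppose $n\ge\ln^4d$. There is a target, possibly zero, with at most $s$ nonzero coefficients, all at least $K\sigma\sqrt{\ln d/n}$, such that with probability at least $p_0$ over the noise no minimizer of $Q$ has support $\bar F$.*

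The proof is in Appendix C. Since the theorem covers all penalties simultaneously, it includes symmetric penalties tuned after seeing $X$.

We can now compare the methods. For a Gaussian design, the entries of $(X_F^TX_F)^{-1}X_F^T\mathbf x_j$ have typical size at least of order $n^{-1/2}$. The irrepresentable condition therefore requires $n$ to be at least of order $s^2$. The sample sizes for target independent selection at the noise level are as follows.

| Method | Order of $n$ |
|---|---|
| Lasso, or forward greedy selection | at least $s^2$ |
| Best convex criterion with a symmetric penalty | $s\ln^2d$ (Theorems 5 and 6) |
| Forward-backward, multi-stage or nonconvex methods | at most $s\ln d$ |

Theorem 6 also shows that Assumption 1 has the right order. Suppose $s\le m=o(s\ln d)$, and choose $n$ with $m\ln d\ll n\ll s\ln^2d$. Then $\rho_X(m)\to1$ by (5), yet no symmetric penalty satisfies the conclusions of Theorem 1.

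## 5. Conclusion

The bias of Lasso, its factor $\sqrt s$, and the irrepresentable condition that it shares with greedy selection can all be removed within one convex criterion. A single explicit symmetric penalty does this for every design that satisfies a sparse eigenvalue condition on sets of size about $s\ln(1+d/s)$.

Convexity nevertheless has a cost. On Gaussian designs, no symmetric penalty can avoid the extra logarithm. In the range $s\ln d\ll n\ll s\ln^2d$, greedy selection with backward steps succeeds at the noise level while every convex criterion of this type fails.

The lower bound does not cover other losses, penalties that treat the features unequally, or post-processing of the minimizer. Two questions remain open. One is the constant in front of $s\ln^2d$. The other is whether a biased estimator in our class can select correctly below the threshold when the coefficients are far above the noise level.

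## Appendix A. Auxiliary Lemmas

In Appendices A and B, $R$ is the penalty (3). The first lemma describes the maximizing scale.

**Lemma 7** *We have $0\le q'\le1$, and $R$ is a continuous symmetric penalty. Every maximizer $t$ in (3) satisfies*
$$\sum_j\min(|\beta_j|/t,\,1)\le2s. \tag{6}$$
*If $|\mathrm{supp}(\beta)|\le s$, then $t=\tau$ is a maximizer.*

**Proof** On $[0,1]$ the function $q'$ is concave, with $q'(0)=1-\alpha$ and $q'(1)=0$, and its logarithmic term is at most $\alpha$. Thus $0\le q'(x)\le1-x$ there.

Put $\delta=s/d$. For $0<x<1$,
$$\psi'(x)=q'(x)-xq''(x)=1-\alpha+\frac\alpha L\Big[\ln\Big(1+\frac x\delta\Big)-\frac x{x+\delta}\Big]\in[1-\alpha,1].$$
Also, $\psi$ is continuous, vanishes at $0$, and is constant on $[1,\infty)$. So $\psi$ is nondecreasing and $\frac12\min(x,1)\le\psi(x)\le\min(x,1)$. Differentiating (3) gives
$$\partial_tf_t(\beta)=t\Big[\sum_j\psi(|\beta_j|/t)-s\Big]. \tag{7}$$

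This derivative is nonpositive for $t\ge\|\beta\|_1/s$. The maximum may therefore be taken over a compact interval, locally uniformly in $\beta$, so it is attained and $R$ is continuous. At a maximizer (7) is nonpositive, which gives (6).

If $\beta$ is $s$-sparse, then (7) is nonpositive for every $t$, so $t=\tau$ is a maximizer. In particular $R(0)=0$. Finally, $R\ge\gamma f_\tau\ge0$, and symmetry is clear. ■

The next lemma is the main property of the penalty. Its negative curvature is bounded in the $L_2$ norm and is offset by positive curvature in the $L_1$ norm.

**Lemma 8** *For all $\beta,\mathbf h\in\mathbb R^d$, the following function of $u\in\mathbb R$ is convex:*
$$R(\beta+u\mathbf h)+\frac{\gamma u^2}2\Big(\|\mathbf h\|_2^2-\frac{\alpha}{3sL}\|\mathbf h\|_1^2\Big).$$

**Proof** For a function $g$ of one variable, write
$$D^2g(u)=\liminf_{\epsilon\to0}\frac{g(u+\epsilon)+g(u-\epsilon)-2g(u)}{\epsilon^2}.$$
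A continuous $g$ with $D^2g\ge0$ everywhere is convex. Indeed, for $c>0$, the function $g(u)+cu^2$ minus an affine function cannot have a local maximum. So $g(u)+cu^2$ lies below its chords, and we let $c\to0$. Since $\beta$ is arbitrary, it suffices to check the criterion at $u=0$.

Let $w(x)=(L/\alpha)(\min(|x|,1)+s/d)$. We claim that $x\mapsto q(|x|)$ has $D^2\ge1/w(x)-1$ everywhere:

- For $0<|x|<1$, this is an equality.
- For $|x|>1$, it holds because $w\ge2\ln2>1$.
- At $|x|=1$, the function is continuously differentiable, and $D^2$ is the average of the two one-sided second derivatives.
- At $x=0$, we have $D^2=+\infty$ because $q'(0)>0$.

Let $t$ be a maximizer in (3) at $\beta$, and put $w_j=w(\beta_j/t)$. By (6), $\sum_jw_j\le3sL/\alpha$. We have $R\ge\gamma f_t$ everywhere, with equality at $\beta$. Hence, at $u=0$,
$$D^2R(\beta+u\mathbf h)\ge\gamma\sum_jh_j^2\Big(\frac1{w_j}-1\Big)\ge\gamma\Big(\frac{\|\mathbf h\|_1^2}{\sum_jw_j}-\|\mathbf h\|_2^2\Big),$$
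where the last step is the Cauchy–Schwarz inequality. This proves the lemma. ■

The loss satisfies a complementary bound.

**Lemma 9** *If $G$ has unit diagonal, $m\ge2$ and $\rho_X(m)\ge\rho\ge0$, then for all $\mathbf h$,*
$$\mathbf h^TG\mathbf h\ge\rho\|\mathbf h\|_2^2-\|\mathbf h\|_1^2/(m-1).$$

**Proof** Let $\mathbf h\neq0$. Consider the random vector that equals $\|\mathbf h\|_1\mathrm{sgn}(h_j)\mathbf e_j$ with probability $|h_j|/\|\mathbf h\|_1$. Its mean is $\mathbf h$. The sum $\mathbf v$ of $m$ independent copies is $m$-sparse, so
$$0\le\mathbf E\,\mathbf v^T(G-\rho I)\mathbf v=m(1-\rho)\|\mathbf h\|_1^2+m(m-1)\,\mathbf h^T(G-\rho I)\mathbf h .$$
Rearranging gives the claim. ■

The last lemma collects the noise bounds in Lemmas 9 and 10 of T. Zhang (2009), which do not use the irrepresentable condition.

**Lemma 10** *Let Assumption 1 hold and put $\beta^\circ=\hat\beta_X(\bar F,\mathbf y)$. With probability at least $1-2\eta$,*
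$$\|\beta^\circ-\bar\beta\|_\infty\le\zeta,\qquad \|X^T(\mathbf y-X\beta^\circ)\|_\infty/n\le\sigma\sqrt{2\ln(2d/\eta)/n}.$$

**Proof** For fixed $\mathbf v$, the probability that $|\mathbf v^T\mathbf z|>u\sigma\|\mathbf v\|_2$ is at most $2e^{-u^2/2}$. The coordinates of $\beta^\circ-\bar\beta$ in $\bar F$ have the form $\mathbf v^T\mathbf z$ with $\|\mathbf v\|_2^2=[(X_{\bar F}^TX_{\bar F})^{-1}]_{jj}$. This is at most $1/(n\rho)$, because $m\ge s$.

Also, $\mathbf x_j^T(\mathbf y-X\beta^\circ)=\mathbf v^T\mathbf z$, where $\mathbf v$ is the component of $\mathbf x_j$ orthogonal to the columns of $X_{\bar F}$. Here $\|\mathbf v\|_2^2\le n$. Two union bounds complete the proof. ■

## Appendix B. Proof of Theorem 2

The $L_1$ terms in Lemmas 8 and 9 cancel, which gives strong convexity. It then suffices to examine the directional derivatives of $Q$ at $\beta^\circ=\hat\beta_X(\bar F,\mathbf y)$.

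**Convexity.** Since $\gamma\ge\rho/2$, Assumption 1 gives $\gamma\alpha/(3sL)\ge1/(m-1)$. By Lemma 9,
$$\mathbf h^TG\mathbf h-\gamma\Big(\|\mathbf h\|_2^2-\frac\alpha{3sL}\|\mathbf h\|_1^2\Big)\ge(\rho-\gamma)\|\mathbf h\|_2^2=\alpha\rho\|\mathbf h\|_2^2 .$$
Together with Lemma 8, this shows that $Q-\frac{\alpha\rho}2\|\cdot\|_2^2$ is convex on every line.

**Statistical claims.** Work on the event of Lemma 10, which gives the third claim. Let $W=\{j\in\bar F:|\beta_j^\circ|<\tau\}$, so that $|W|\le k(\tau)$.

The gradient of the loss at $\beta^\circ$ vanishes on $\bar F$. By (4), its other entries are at most $(1-\alpha)\gamma\tau$ in absolute value. By Lemma 7, $R\ge\gamma f_\tau$ with equality at $\beta^\circ$. The derivative of $\gamma f_\tau$ at $\beta^\circ$ in a direction $\mathbf h$ is at least
$$(1-\alpha)\gamma\tau\|\mathbf h_{\bar F^c}\|_1-\gamma\tau\|\mathbf h_W\|_1 .$$
Hence the directional derivative of $Q$ satisfies $Q'(\beta^\circ;\mathbf h)\ge-\gamma\tau\sqrt{k(\tau)}\,\|\mathbf h\|_2$.

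Take $\mathbf h=\hat\beta-\beta^\circ$. Strong convexity gives
$$Q(\hat\beta)\ge Q(\beta^\circ)+Q'(\beta^\circ;\mathbf h)+\tfrac{\alpha\rho}2\|\mathbf h\|_2^2,\qquad Q(\beta^\circ)\ge Q(\hat\beta)+\tfrac{\alpha\rho}2\|\mathbf h\|_2^2 .$$
Adding these yields $\|\mathbf h\|_2\le c_\alpha\tau\sqrt{k(\tau)}$, the first claim. Each $j\in\bar F\setminus W$ with $\hat\beta_j=0$ contributes at least $\tau^2$ to $\|\mathbf h\|_2^2$. There are at most $c_\alpha^2k(\tau)$ such indices, which proves the second claim.

**The algorithm.** The scalar problems in Figure 1 are strongly convex because $\phi\ge1>\gamma$. Their solutions are continuous in $t$ and satisfy $|b_j(t)|\le|v_j|$. The equation in step 3 therefore has a root in the stated interval.

By (7) and the monotonicity of $\psi$, the chosen $t$ is a maximizer in (3) at $\beta^{(i)}$. Since $R\ge\gamma f_t$, it follows that $\beta^{(i)}$ minimizes $R(\beta)+\frac\phi2\|\beta-\mathbf v\|_2^2$. Using $0\preceq G\preceq\phi I$, we obtain
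$$Q(\beta^{(i)})\le Q(\beta)+\tfrac\phi2\|\beta-\beta^{(i-1)}\|_2^2\quad\text{for all }\beta.$$
Take $\beta=(1-u)\beta^{(i-1)}+u\hat\beta$ with $u=\alpha\rho/(\alpha\rho+\phi)$. By strong convexity, the right side is at most $(1-u)Q(\beta^{(i-1)})+uQ(\hat\beta)$. This gives the stated rate. ■

## Appendix C. Proof of Theorem 6

Let $\Lambda$ be the set of all signed permutations of vectors in $\ker X$. If a symmetric penalty $R$ is convex for $X$, then $R$ is continuous, and it is convex on every line with direction in $\Lambda$.

The idea is to move an arbitrary vector to a sparse one along such lines. Each move of two coordinates is completed to an element of $\Lambda$ by perturbing many small auxiliary coordinates. This uses up the entropy of those coordinates, whose supply is of order $\ln d$. Placing them on the best correlated features saves a second factor $\ln d$. When $n\ll s\ln^2d$, their total mass can therefore be negligible, and the values of $R$ on sparse vectors control its values everywhere. Lemma 12 makes this precise, and both parts of the theorem follow from it.

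Throughout, $n$ is large, $\tilde X=X/\sqrt n$ has columns $\tilde{\mathbf x}_j$, and
$$N=n\lceil\ln n\rceil,\qquad M=2N\lceil d^{\theta/4}\rceil,\qquad \kappa^2=\frac{\theta\ln d}{8n}.$$
Note that $M=o(d^{1-\theta/2})$. We first record the properties of the design that we need.

**Lemma 11** *For a Gaussian design sequence, each of the following holds with probability tending to one.*

*(i) Given a unit vector $\mathbf b$ independent of $\mathbf x_3,\dots,\mathbf x_d$, at least $M$ indices $j\ge3$ satisfy $|\tilde{\mathbf x}_j^T\mathbf b|\ge\kappa$.*

*(ii) Every $\mathbf v\in\mathbb R^n$ equals $\tilde X\mathbf w$ for some $\mathbf w$ supported in $\{1,\dots,N\}$ with $\|\mathbf w\|_\infty\le4\sqrt n\,\|\mathbf v\|_2/N$.*

*(iii) Whenever $p_1\ge\dots\ge p_M\ge0$ and $\sum_{i>4N}p_i\ge1/2$, there are numbers $\omega_i$, equal to zero for $i\le2N$, such that*
$$\sum_ip_i\omega_i=0,\qquad\sum_ip_i\omega_i^2\le\frac{64}{\kappa^2},\qquad[1,-1,p_1\omega_1,\dots,p_M\omega_M,0,\dots,0]\in\Lambda .$$

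**Proof** (i) Let $\mathbf g\sim N(0,I_n)$. Each index qualifies independently, with probability at least
$$P\big(|g_1|\ge\sqrt{(\theta/2)\ln d}\,\big)-P(\|\mathbf g\|_2>2\sqrt n)\ge d^{-\theta/4-o(1)}-e^{-n/2}\ge d^{-\theta/2}.$$
The claim follows from Chebyshev's inequality.

(ii) For a unit vector $\mathbf v$, the variable $\tilde{\mathbf x}_j^T\mathbf v$ has second moment $1/n$ and fourth moment at most $3/n^2$. Hölder's inequality gives $\mathbf E|\tilde{\mathbf x}_j^T\mathbf v|\ge1/\sqrt{3n}$. By symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12),
$$\mathbf E\sup_{\|\mathbf v\|_2=1}\Big|\sum_{j\le N}\big(|\tilde{\mathbf x}_j^T\mathbf v|-\mathbf E|\tilde{\mathbf x}_j^T\mathbf v|\big)\Big|\le4\sqrt N=o(N/\sqrt n).$$
So with probability tending to one, $\sum_{j\le N}|\tilde{\mathbf x}_j^T\mathbf v|\ge N/(4\sqrt n)$ for all unit $\mathbf v$. The left side is the support function of the convex set $\{\sum_{j\le N}w_j\tilde{\mathbf x}_j:|w_j|\le1\}$. This set therefore contains the ball of radius $N/(4\sqrt n)$.

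(iii) Write $\tilde{\mathbf x}_1-\tilde{\mathbf x}_2=\ell\mathbf b$ with $\|\mathbf b\|_2=1$ and $0<\ell\le2$. Take the first $M$ columns given by (i). Change their signs to obtain vectors $\mathbf u_1,\dots,\mathbf u_M$ with $(-1)^i\mathbf u_i^T\mathbf b\ge\kappa$. Given $\mathbf b$ and all inner products with $\mathbf b$, the components $\mathbf u_i^\perp$ orthogonal to $\mathbf b$ are independent and symmetrically distributed.

Divide $\{1,\dots,M\}$ into consecutive blocks of length $2N$, and divide each block into its odd and even halves. The $N$ hyperplanes orthogonal to the vectors $\mathbf u_i^\perp$ of one half form at most $(eN/n)^n$ open cells. Condition on these vectors up to sign. For each cell, the number of them having positive inner product with the points of the cell is binomial with parameters $N$ and $1/2$. It is below $N/4$ with probability at most $e^{-N/8}$.

Since $d\,(eN/n)^ne^{-N/8}\to0$, we may assume that this happens for no cell of any half. By taking closures, for every $\mathbf v\in\mathbb R^n$ each half contains at least $N/4$ indices with $\mathbf v^T\mathbf u_i^\perp\ge0$.

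Fix $\mathbf v\in\mathbb R^n$ and $v_0\ge0$. In each block, use the half on which $(\mathbf u_i^T\mathbf b)(\mathbf b^T\mathbf v)\ge\kappa|\mathbf b^T\mathbf v|$. This gives at least $N/4$ indices per block with $\mathbf u_i^T\mathbf v+v_0\ge\kappa|\mathbf b^T\mathbf v|$. Every weight in a block is at least the average weight in the next block. Therefore
$$\sum_{i>2N}p_i(\mathbf u_i^T\mathbf v+v_0)^2\ge\frac{\kappa^2(\mathbf b^T\mathbf v)^2}8\sum_{i>4N}p_i\ge\frac{\kappa^2(\mathbf b^T\mathbf v)^2}{16}.$$
Changing the sign of $(\mathbf v,v_0)$ covers the case $v_0<0$.

Thus the map $(\mathbf u_i^T\mathbf v+v_0)_{i>2N}\mapsto-\ell\,\mathbf b^T\mathbf v$ is a well-defined linear functional of norm at most $8/\kappa$ on a subspace of $L_2(p)$. Let $\omega$ represent it. Then
$$\sum_ip_i\omega_i^2\le64/\kappa^2,\qquad \sum_ip_i\omega_i=0,\qquad \tilde{\mathbf x}_1-\tilde{\mathbf x}_2+\sum_ip_i\omega_i\mathbf u_i=0,$$
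which proves the claim. ■

For an integer $1\le r\le n$, define
$$\|\beta\|_*=\max(\|\beta\|_1/r,\ \|\beta\|_\infty),\qquad S(a)=\max_{\|\beta\|_*\le a}R(\beta),\qquad H(a)=R(a\mathbf 1_F)\ \text{ for }|F|=r.$$
Call a vector *flat* if it has exactly $r$ nonzero entries, all of the same magnitude. The ball $\{\|\beta\|_*\le a\}$ is the convex hull of the flat vectors of magnitude $a$. Convexity of $\frac12\beta^TG\beta+R(\beta)$ therefore gives
$$S(a)\le H(a)+\tfrac12\phi_r\,ra^2, \tag{8}$$
where $\phi_r$ is the largest eigenvalue among the $r\times r$ principal submatrices of $G$. The key lemma replaces the last term by a small multiple of the penalty itself.

**Lemma 12** *Suppose that $n=o(r\ln^2d)$ and that (ii) and (iii) of Lemma 11 hold. There is a deterministic sequence $\epsilon=\epsilon_n\to0$ such that every symmetric penalty that is convex for $X$ satisfies*
$$S(a)\le H(a)+9\epsilon\,S(3a)\qquad\text{for all }a>0. \tag{9}$$

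**Proof** Let
$$\epsilon=\max\Big\{\Big(\frac{3000\,n}{\theta^2r\ln^2d}\Big)^{1/3},\ \frac{2M}d\Big\},\qquad T=\epsilon ra,\qquad \bar S=S(3a).$$
We may assume that $\epsilon\le1/2$ and $\bar S>0$. Let $U$ consist of the last $M$ coordinates.

*Step 1: small, spread-out perturbations change $R$ very little.* We show that
$$|R(\beta+\mathbf v)-R(\beta)|\le4\epsilon\bar S \tag{10}$$
whenever $\|\beta\|_*\le a$, $\mathrm{supp}(\mathbf v)\subset U$, $\|\mathbf v\|_1\le2T$ and $\|\mathbf v\|_\infty\le2T/N$.

By averaging over signs, some sign change $\mathbf v'$ of $\mathbf v$ satisfies $\|\tilde X\mathbf v'\|_2\le\|\mathbf v\|_2\le2T/\sqrt N$. Lemma 11(ii) gives $\mathbf w$, supported in $\{1,\dots,N\}$, with $\tilde X(\mathbf v'+\mathbf w)=0$ and $\|\mathbf w\|_\infty\le2T/N$. The supports of $\mathbf v$ and $\mathbf w$ are disjoint. Hence both vectors $\mathbf h_\pm=(\mathbf v\pm\mathbf w)/2$ lie in $\Lambda$. They satisfy $\|\mathbf h_\pm\|_*\le2\epsilon a$ and $\mathbf h_++\mathbf h_-=\mathbf v$.

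If $\|\beta'\|_*\le2a$, $\mathbf h\in\Lambda$ and $\|\mathbf h\|_*\le2\epsilon a$, then convexity along $\mathbf h$ gives
$$R(\beta'+\mathbf h)\le(1-2\epsilon)R(\beta')+2\epsilon R\big(\beta'+\mathbf h/(2\epsilon)\big)\le R(\beta')+2\epsilon\bar S .$$
Applying this in both directions along the path $\beta$, $\beta+\mathbf h_+$, $\beta+\mathbf v$ proves (10).

*Step 2: an auxiliary maximization.* Consider the compact set of pairs $(\mathbf u,\mathbf p)$ with
$$\mathbf u\in\mathbb R^{d-M},\quad\|\mathbf u\|_*\le a,\qquad\mathbf p\in[0,1/N]^M,\quad\textstyle\sum_ip_i=1.$$
Let $D(\mathbf p)=\sum_ip_i\ln(Mp_i)\ge0$. It vanishes at the uniform vector $\mathbf p^0$. Let $(\mathbf u^*,\mathbf p^*)$ maximize
$$\Psi(\mathbf u,\mathbf p)=R([\mathbf u,T\mathbf p])+\frac{\epsilon\bar S}{ra^2}\|\mathbf u\|_2^2-\frac{20\bar S}{\theta\ln d}D(\mathbf p).$$
By symmetry, we may assume that $\mathbf p^*$ is nonincreasing.

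The first two terms of $\Psi$ sum to at most $2\bar S$, and $\Psi(0,\mathbf p^0)\ge0$. So $D(\mathbf p^*)\le(\theta/10)\ln d$. The log-sum inequality gives
$$D(\mathbf p^*)\ge\Big(\sum_{i\le4N}p_i^*\Big)\ln\frac M{4N}-\ln2 .$$
Since $M/(4N)\ge d^{\theta/4}/2$, it follows that $\sum_{i>4N}p_i^*\ge1/2$. Let $\omega$ be given by Lemma 11(iii), and put $\mathbf d=(p_i^*\omega_i)_i$. This vector sums to zero and is supported on indices with $0<p_i^*<1/N$. Hence $\mathbf p^*+t\mathbf d/T$ is feasible for small $|t|$.

*Step 3: $\mathbf u^*$ is flat with magnitude $a$.* Suppose it is not. If $\|\mathbf u^*\|_1<ra$, then at least two coordinates have magnitude below $a$. If $\|\mathbf u^*\|_1=ra$, then at least two have magnitude strictly between $0$ and $a$. In either case there is $\Delta=\pm\mathbf e_i\pm\mathbf e_{i'}$, with $i\ne i'$, such that $\mathbf u^*+t\Delta$ is feasible for small $|t|$.

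Consider $\Psi(\mathbf u^*+t\Delta,\mathbf p^*+t\mathbf d/T)$. Its first term is convex in $t$, because $[\Delta,\mathbf d]\in\Lambda$. The other two terms are smooth near $t=0$, and their second derivative there is at least
$$\frac{4\epsilon\bar S}{ra^2}-\frac{20\bar S}{\theta\ln d}\cdot\frac{64}{\kappa^2T^2}=\frac{4\bar S}{\epsilon^2ra^2}\Big(\epsilon^3-\frac{2560\,n}{\theta^2r\ln^2d}\Big)>0 .$$
This contradicts maximality at $t=0$.

*Step 4: conclusion.* Let $\|\beta\|_*\le a$. Permute its entries so that the $M$ smallest in magnitude lie in $U$, and write $\beta=[\mathbf u,\beta_U]$. These entries have magnitude at most $ra/(d-M)\le T/M$. So (10) applies at $\beta$ to the perturbation $[0,T\mathbf p^0-\beta_U]$. It also applies at $[\mathbf u^*,0]$ to the perturbation $[0,T\mathbf p^*]$. Consequently,
$$R(\beta)\le\Psi(\mathbf u,\mathbf p^0)+4\epsilon\bar S\le\Psi(\mathbf u^*,\mathbf p^*)+4\epsilon\bar S\le R([\mathbf u^*,T\mathbf p^*])+5\epsilon\bar S\le H(a)+9\epsilon\bar S .$$
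Taking the maximum over $\beta$ proves (9). ■

The last lemma passes from a nearly flat vector to a flat one.

**Lemma 13** *Let $R$ be a symmetric penalty that is convex for $X$. Let $|F|=r$, and let $\bar a$ be the average of $\beta_j$ over $j\in F$. For every $a$,*
$$H(\bar a)\le R(\beta)+\tfrac12\lambda_{\max}(G)\,\|\beta-a\mathbf 1_F\|_2^2 .$$
*If $\mathrm{supp}(\beta)\subset F$, then $\lambda_{\max}(G)$ may be replaced by $\phi_r$.*

**Proof** Apply to $\beta$ a uniformly random permutation of $F$ and random signs outside $F$. The resulting vector $\beta'$ has mean $\bar a\mathbf 1_F$. It satisfies $R(\beta')=R(\beta)$ and $\|\beta'-\bar a\mathbf 1_F\|_2\le\|\beta-a\mathbf 1_F\|_2$. Now apply Jensen's inequality to the convex function $R(\beta')+\frac12(\beta'-\bar a\mathbf 1_F)^TG(\beta'-\bar a\mathbf 1_F)$. ■

### Proof of the first claim

Take $r=s$. Fix $n$ and $X$ for which (9) holds with $\epsilon<1/81$. In this part, all limits are taken as $a\to\infty$.

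Suppose the claim fails for some $F$. Then for the data $\mathbf y=aX\mathbf 1_F$ and all large $a$, there are minimizers $\hat\beta_a$ with $\Delta_a=\hat\beta_a-a\mathbf 1_F\to0$. Let $V(a)$ be the minimum of $Q$ for these data. Using $\hat\beta_a$ as a competitor at amplitude $a+t$ gives
$$V(a+t)\le V(a)-t\,\mathbf 1_F^TG\Delta_a+\tfrac12t^2\,\mathbf 1_F^TG\mathbf 1_F .$$
Summing over steps of length at most $t$ shows that $\limsup V(a)/a\le\frac t2\mathbf 1_F^TG\mathbf 1_F$ for each $t>0$. Hence $R(\hat\beta_a)\le V(a)=o(a)$.

Lemma 13 now gives $H(\bar a)=o(a)$ for some $\bar a=a+o(1)$. Every large $a$ lies between two such points at bounded distance, and $H$ plus a fixed quadratic is convex. It follows that $H(a)=o(a)$.

By (8), $S(a)=O(a^2)$. Since $9\epsilon<1/9$, the remainder vanishes when we iterate (9), and we obtain
$$S(a)\le\sum_{i\ge0}(9\epsilon)^iH(3^ia)=o(a).$$
A convex function on a line that grows sublinearly in both directions is constant. So $R$ is invariant under translation by every element of $\Lambda$.

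The set $\Lambda$ spans $\mathbb R^d$. Indeed, it contains a nonzero vector because $d>n$. Subtracting a copy with one nonzero entry negated gives a multiple of a coordinate vector, and permutations give the others. Thus $R$ is identically zero, a contradiction.

### Proof of the second claim

We show that correct selection for the zero target forces $S$ to grow linearly. Correct selection for larger targets forces $H$ to stay bounded over the same range. Together these contradict (9).

*Parameters.* We may assume that $K$ is an integer. Put $\lambda=\sigma\sqrt{\ln d/n}$ and $c_0=\sqrt{\theta/32}$. Fix an integer $b>8(K^2+1)/c_0$, and let $A=\lceil2b/c_0\rceil$. Let $\mathcal A$ be the grid from $K\lambda$ to $8b\lambda$ with spacing $\lambda/(8b)$. It has at most $(8b)^2$ steps and contains $2b\lambda$. Set $p_0=1/(2|\mathcal A|+2)$ and
$$r=\Big\lceil\frac n{\ln^2d}\,\min\Big(\frac{s\ln^2d}n,\ \ln d\Big)^{1/2}\Big\rceil .$$
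Then $r\le s$, $r\ln d=o(n)$ and $n=o(r\ln^2d)$. Since $n\ge\ln^4d$, we also have $\sqrt n=o(r)$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ and are uniform in $R$.

*The design.* With probability tending to one, (9) holds. By (5), we may also assume that all principal submatrices of $G$ of size at most $Ar$ have eigenvalues $1+o(1)$. In particular, these eigenvalues lie in $[1/2,2]$.

With probability tending to one, a constant fraction of the numbers $G_{1j}$, $j\ge2$, lie in $[n^{-1/2},2n^{-1/2}]$. Divide this interval into $\lfloor\sqrt{d/r}\rfloor$ equal parts. One part contains at least $r$ of the numbers. So there are a set $F\not\ni1$ with $|F|=r$ and a number $c_n\ge n^{-1/2}$ such that
$$G_{1j}=c_n(1+o(1))\quad\text{uniformly in }j\in F. \tag{11}$$

*The noise.* Let $\xi=X^T\mathbf z/n$, and consider the event
$$\|\xi\|_\infty\le2\lambda,\qquad\|\xi_F\|_2\le\frac{\sqrt r\,\lambda}{(\ln d)^{1/4}},\qquad|\{j:|\xi_j|\ge c_0\lambda\}|\ge Ar. \tag{12}$$
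Each part has probability tending to one. The first follows from a union bound, and the second from Markov's inequality. The third follows from Lemma 11(i) with $\mathbf b=\mathbf z/\|\mathbf z\|_2$, on the event $\|\mathbf z\|_2\ge\sigma\sqrt n/2$. Hence, with probability tending to one over $X$, the event (12) has conditional probability greater than $1/2$.

Fix an $X$ with all these properties, and suppose the claim fails for $R$. Consider the targets $0$ and $a\mathbf 1_F$ for $a\in\mathcal A$. Each has failure probability below $p_0$. By a union bound, there is a single $\mathbf z$ satisfying (12) for which all of these targets have minimizers with the correct support. Fix this $\mathbf z$.

*The zero target.* Since $0$ is a minimizer, $R(\beta)\ge\xi^T\beta-\frac12\beta^TG\beta$ for all $\beta$. Let $\beta_j=(b\lambda/A)\,\mathrm{sgn}(\xi_j)$ on $Ar$ indices with $|\xi_j|\ge c_0\lambda$, and let $\beta_j=0$ elsewhere. Then $\|\beta\|_*=b\lambda$, so
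$$S(b\lambda)\ge(c_0b-b^2/A)\,r\lambda^2\ge\tfrac12c_0b\,r\lambda^2. \tag{13}$$

*The flat targets.* For $a\in\mathcal A$, let $\hat\beta$ be a minimizer with support $F$. Put $\Delta=\hat\beta-a\mathbf 1_F$ and $\mathbf g=\xi-G\Delta$. Up to the constant $\|\mathbf z\|_2^2/(2n)$, the minimum of $Q$ is
$$V(a)=\tfrac12\Delta^TG\Delta-\xi^T\Delta+R(\hat\beta).$$
Comparison with $\beta=0$ gives $V(a)\le ra^2+o(r\lambda^2)$. As $R\ge0$, the vectors $\Delta$, $\hat\beta$ and $\mathbf g_F$ all have Euclidean norm $O(\sqrt r\lambda)$. So some $i\in F$ has $|g_i|+|\hat\beta_i|=O(\lambda)$.

Move the nonzero entry $\hat\beta_i$ to position $1$, and give it the sign of $g_1$. This leaves the penalty unchanged and so cannot decrease the loss. Therefore
$$0\le-|\hat\beta_i||g_1|+|\hat\beta_i||g_i|+2\hat\beta_i^2,$$
which gives $|g_1|=O(\lambda)$ and $\sum_{j\in F}G_{1j}\Delta_j=\xi_1-g_1=O(\lambda)$. Using (11) and $\|\Delta\|_1=O(r\lambda)$, we obtain
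$$\mathbf 1_F^T\Delta=O(\sqrt n\,\lambda)+o(r\lambda)=o(r\lambda). \tag{14}$$
Since $\|G_{FF}-I\|=o(1)$ and $\|\xi_F\|_2=o(\sqrt r\lambda)$, it also follows that $\mathbf 1_F^T\mathbf g=o(r\lambda)$.

Now use $\hat\beta$ as a competitor at the next grid point. With $t=\lambda/(8b)$,
$$V(a+t)\le V(a)+t\,\mathbf 1_F^T\mathbf g+rt^2 .$$
Summing from $a=K\lambda$ gives $V(a)\le(K^2+1+o(1))r\lambda^2$ throughout $\mathcal A$. Because $\xi^T\Delta=o(r\lambda^2)$, the same bound holds for $\frac14\|\Delta\|_2^2+R(\hat\beta)$. By Lemma 13 and (14), for each $a\in\mathcal A$ there is $\bar a=a+o(\lambda)$ with
$$H(\bar a)\le R(\hat\beta)+\|\Delta\|_2^2\le(4K^2+4+o(1))\,r\lambda^2. \tag{15}$$

*The contradiction.* Let $\bar a_1$ and $\bar a_2$ correspond to $a=2b\lambda$ and $a=8b\lambda$. For large $n$ we have $b\lambda\le\bar a_1$ and $3\bar a_1\le\bar a_2$. By (8) and (15), $S(\bar a_2)=O(r\lambda^2)$. Since $S$ is nondecreasing, (9) and (15) give
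$$S(b\lambda)\le H(\bar a_1)+9\epsilon\,S(\bar a_2)\le(4K^2+4+o(1))\,r\lambda^2 .$$
This contradicts (13), because $c_0b/2>4K^2+4$. ■
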